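# Clip and Shift: Minimax Discretization under an Information Budget for Watch Time Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification-restoration models cut the range of watch time into $M$ buckets and rebuild its conditional mean from the bucket probabilities. Even perfect classifiers leave a restoration error. This error can be made zero when the features are independent of the label, and it is the ordinary quantization error when they determine the label. We find its worst-case value between these extremes, when the features carry at most $I$ nats about the label. For a label density $f$ satisfying mild conditions, the minimax error is asymptotic to $(\int\min(f,c)^{1/3})^3/(12M^2)$, where the clipping level $c$ leaves mass $\min(1,I/\log M)$. It is attained by randomly shifted thresholds that use only $f$ and $I$. For fixed $I$, every deterministic rule based on the label distribution is worse by an unbounded factor. We also characterize the error up to universal constants for every label distribution of finite variance. For uniform labels we obtain two further terms of the expansion, in which logistic noise is least favorable.

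## 1 Introduction

Short-video recommenders rank candidates largely by expected watch time. Because this label is long-tailed, it is often predicted through classification. In the CREAD framework of Sun et al. (2024), thresholds divide the label range into buckets, classifiers estimate the probabilities of exceeding them, and a weighted sum restores the mean.

Sun et al. isolate the *restoration error*, which remains when all classifiers are exact. They bound it by a constant times $\sum_m p_m^2\cdot\sum_m\Delta_m^2$, where $p_m$ and $\Delta_m$ are the bucket probabilities and widths. Their error-adaptive discretization (EAD) then chooses thresholds from the label distribution. By Cauchy–Schwarz, the displayed product is at least $T_{\max}^2/M^2$ on a range $[0,T_{\max}]$.

However, rounding errors are averaged given the features before they are squared, so they can cancel. The features must know something about the label to prevent this. We therefore ask: **how much restoration error can $I$ nats of information cause, and where should the thresholds go?** Mutual information is a natural budget here. It is the best possible gain in log-loss from using the features, and it requires neither smooth conditional distributions nor a small feature space.

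The answer is that $I$ nats do as much harm as revealing the label on a fraction $I/\log M$ of the impressions, chosen in the worst way. Our contributions are:

- We find the minimax restoration error with its sharp constant. It is attained by buckets of equal width in the head of the distribution and of cube-root spacing in the tail, with independent random shifts (Theorem 4.2).
- We show that the same principle holds without asymptotics, up to universal constants, for all label distributions of finite variance, including those with atoms (Theorem 4.3).
- For uniform labels on $[0,1]$ and fixed $I$, we prove that the minimax error is
$$\frac{I}{12M^2\,[\log(12M\log M)-1+o(1)]}$$
(Theorem 5.1).

## 2 Related Works

### 2.1 Watch Time Prediction

Besides CREAD, discretized predictors include the tree model of Lin et al. (2023) and the residual quantizer of Cui et al. (2026). Ma et al. (2026) identify hard quantization as a source of bias and move to a continuous generative model. The soft labels of Yang et al. (2025) encode the position within a bucket, and so avoid this bias by changing the classification task. We keep hard labels and determine their limit. To our knowledge, the restoration error has not been studied under an information constraint.

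### 2.2 Quantization and Randomized Integration

When the features determine the label, the optimal error is asymptotic to $(\int f^{1/3})^3/(12M^2)$ (Panter and Dite 1951; Bucklew and Wise 1982). This is the endpoint $I\ge\log M$ of our formula. Kreitmeier and Linder (2011) constrain the Rényi entropy of the quantizer output and obtain point densities that are powers of $f$. Our constraint concerns the features, and it clips $f$ instead. Bhatt et al. (2021) also study quantization at low mutual information, with the different goal of retaining that information.

Restoration is a quadrature rule for a survival function. For monotone functions from $[0,1]$ to $[0,1]$, the optimal mean squared error with $n$ nonadaptive random nodes lies between $1/(32n^2)$ and $1/(4n^2)$ (Novak 1992; Basak, Bect, and Vazquez 2022). These results have no information constraint.

We borrow random shifts from dithering (Schuchman 1964), independence across blocks from stratified sampling, and random dilations from randomized quadrature (Krieg and Novak 2017). Lemma 4.1(i) is a Fano-type inequality, close to those of Harremoës and Topsøe (2001). The extremal property of the logistic law used in Theorem 5.1 appears in Hosking (2007).

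## 3 Method

**Notations.** The label $y\ge0$ has law $\Psi$ and finite variance. The features $x$ take values in any standard Borel space. We write $\mu$ for the joint law, $\mu_x$ for the law of $y$ given $x$, and $\mathsf I(x;y)=\mathbb E_x\mathrm{KL}(\mu_x\|\Psi)$. Logarithms are natural. The total mass of a measure $\nu$ is $|\nu|$.

### 3.1 Overall Framework

An *$M$-bucket rule* $q$ partitions $[0,\infty)$ into at most $M$ intervals $d_m$ and takes a real value $w_m$ on each. With exact classifiers, the restored watch time is $\sum_m\mu_x(d_m)w_m$. Its error is
$$V(q,\mu)=\mathbb E_x\Big(\int (q(y)-y)\,d\mu_x(y)\Big)^2 .$$
For the *bucket means* $w_m=\mathbb E(y\mid y\in d_m)$, this is the term $V_b$ of Sun et al. Their cumulative restoration formula is another choice of the $w_m$.

Let $\mathcal P(I)$ be the set of joint laws with label marginal $\Psi$ and $\mathsf I(x;y)\le I$. Define
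$$R_M^-(I)=\sup_{\mu\in\mathcal P(I)}\inf_q V(q,\mu),\qquad R_M^+(I)=\inf_{\text{random }q}\ \sup_{\mu\in\mathcal P(I)}\mathbb E_qV(q,\mu).$$
In $R^-_M$ the designer knows the whole joint law. In $R_M^+$ the designer knows only $\Psi$ and $I$, and draws the rule once, independently of $(x,y)$. Clearly $R_M^-\le R_M^+$. We prove lower bounds for $R_M^-$ and upper bounds for $R_M^+$. Throughout,
$$\alpha=\min\{1,\ I/\log M\}.$$

### 3.2 Challenges of Fixed Thresholds

For a finite measure $\nu$, let $D_M(\nu)=\inf_q\int(q(y)-y)^2d\nu$ be its ordinary quantization error.

**Proposition 3.1.** *For every deterministic $M$-bucket rule $q$ and every $I>0$,*
$$\sup_{\mu\in\mathcal P(I)}V(q,\mu)\ge(1-e^{-2I})\,D_M(\Psi).$$

*Proof.* See Appendix A.1.

Thus, against equal-width, equal-frequency or EAD thresholds with values fixed from $\Psi$, one bit can cause three quarters of the error of full information. The features need only indicate where the label lies inside its bucket, without identifying the bucket.

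## 4 The Price of Information in Discretization

This section shows that independent randomization closes this loophole, and computes the error that remains.

### 4.1 Decomposition of Errors over Blocks

**Lemma 4.1.** *Let $\mu\in\mathcal P(I)$. Let $B$ range over finitely many disjoint sets with $\Psi(B)\le p<1/e$, and put $a_B=\mathbb E_x\,\mu_x(B)^2$.*

*(i) We have $a_B\le\Psi(B)$ and*
$$\sum_Ba_B\le\min\Big\{1,\ p+\frac I{\log(1/p)-1}\Big\}.$$

*(ii) Let $\zeta$ be a bounded random function that vanishes outside these sets and has independent restrictions to them. If $\mathbb E\zeta(y)=0$ and $\mathbb E\zeta(y)^2\le\sigma_B^2$ for each $y\in B$, then*
$$\mathbb E_\zeta\mathbb E_x\Big(\int\zeta\,d\mu_x\Big)^2\le\sum_Ba_B\sigma_B^2 .$$

*Proof.* See Appendix A.2.

Here $a_B$ is the probability that two conditionally independent labels with the same features both fall in $B$. Only these collisions contribute to the error, and each unit of collision probability costs about $\log(1/p)$ nats.

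### 4.2 Error Bounds under an Information Budget

**Theorem 4.2.** *Suppose that $\Psi$ has a density $f$ of bounded variation and that $\mathbb Ey^{2+\delta}<\infty$ for some $\delta>0$. Let $I>0$ be fixed, or let it vary with $M$ so that $\log(1/\alpha)=o(\log M)$. Choose $c\in(0,\sup f]$ such that $g=\min(f,c)$ has integral $\alpha$, and put $Z=\int g^{1/3}$. Then, as $M\to\infty$,*
$$R_M^-(I)\sim R_M^+(I)\sim\frac{Z^3}{12M^2}.$$
*The upper bound is attained by random thresholds with bucket means. The lower bound holds with finitely many feature values.*

*Proof.* See Appendix A.3.

Watch times may have atoms, for instance at common video durations. To cover them, define the quantization error of the hardest subpopulation of mass at most $\alpha$:
$$Q_M(\alpha)=\sup\{D_M(\nu):\ 0\le\nu\le\Psi,\ |\nu|\le\alpha\}.$$

**Theorem 4.3.** *Let $\Psi$ be any law of finite variance. If $M\ge8$ and $\alpha=\min\{1,I/\log M\}\ge1/M$, then*
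$$R_M^-(I)\ge\tfrac1{16}\,Q_{2M}(\alpha),\qquad R_{5M}^+(I)\le10\,Q_M(\alpha).$$

*Proof.* See Appendix A.4.

**Discussion.** The two theorems describe the same worst case. By concavity, $\min(f,c)$ maximizes $\int g^{1/3}$ among all $0\le g\le f$ of mass $\alpha$. Theorem 4.2 is therefore the Panter–Dite formula for the hardest subpopulation. The bucket widths that attain it are proportional to $\min(f,c)^{-1/3}$:

- **Head, $f>c$.** There are too many labels for the features to reveal them all. Additional mass earns no additional buckets, and the widths are equal.
- **Tail, $f\le c$.** The features can afford to reveal every label, so the classical cube-root spacing is used.

### 4.3 Clip-and-Shift Approach

The following rule gives the upper bound in Theorem 4.2. Fix $\varepsilon\in(0,1/20)$.

1. **Blocks.** Put $\lambda=M^{-1+8\varepsilon}$ and $T=\lambda\lceil M^\varepsilon/\lambda\rceil$. Cut $[0,T)$ into blocks $B$ of length $\lambda$.
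2. **Clip.** Put $\gamma_B=\min\{\Psi(B)/\lambda,\ c\}$ and
$$\Delta_B=\frac{(1+\varepsilon)Z}{M}\,(\gamma_B+M^{-6\varepsilon})^{-1/3}.$$
3. **Shift.** Cut each $B$ by a grid of spacing $\Delta_B$ with its own independent uniform shift.
4. **Far tail.** With $n=\lfloor\varepsilon M/2\rfloor$, add the thresholds $\tau_j=T(n/j)^{2/\delta}$ for $1\le j\le n$.
5. **Restore.** Give each bucket its mean under $\Psi$, or any value if it has no mass.

For large $M$ this rule has at most $M$ buckets. Its worst-case expected error is at most $\big(\frac{(1+\varepsilon)^2}{1-8\varepsilon}+o(1)\big)\frac{Z^3}{12M^2}$.

## 5 Examples

### 5.1 Comparison with Fixed Thresholds

Fix $I>0$, so that $\alpha=I/\log M\to0$. The table gives $12M^2$ times the worst-case error, up to factors $1+o(1)$.

| Label density | Minimax value | Lower bound for any fixed rule |
|---|---|---|
| Uniform on $[0,1]$ | $\alpha$ | $1-e^{-2I}$ |
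| $e^{-y}$ | $\alpha\log^2(1/\alpha)$ | $27(1-e^{-2I})$ |
| $a(1+y)^{-a-1}$, $a>2$ | $a\big(\frac{a+1}{a-2}\big)^3\big(\frac{\alpha}{a+1}\big)^{1-2/a}$ | $\frac{27a}{(a-2)^3}(1-e^{-2I})$ |

For the second row, $\alpha=c(1+\log\frac1c)$ and $Z=c^{1/3}(3+\log\frac1c)$. For the third, $c=au^{-a-1}$ gives $\alpha\sim(a+1)u^{-a}$ and $Z\sim c^{1/3}u\frac{a+1}{a-2}$. The last column combines Proposition 3.1 with $D_M(\Psi)\ge R_M^-(\log M)$ and Theorem 4.2.

For every density in Theorem 4.2, dominated convergence gives $Z\to0$. Fixed rules thus lose an unbounded factor for every such density.

### 5.2 Finer Dependence on the Bucket Number

Revealing a label to within one bucket is not enough to cause the full error, and each further digit costs information. For uniform labels, this trade-off can be solved up to the constant term.

**Theorem 5.1.** *Let $\Psi$ be uniform on $[0,1]$ and let $I>0$ be fixed. Then both $R_M^-(I)$ and $R_M^+(I)$ equal*
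$$\frac{I}{12M^2\,[\log M+\log\log M+\log12-1+o(1)]}.$$

*Proof.* See Appendix A.5.

The lower bound is approached by features that are usually uninformative and otherwise reveal the label up to logistic noise of scale $1/(12M\log M)$. The upper bound randomizes the spacing of each grid as well as its shift.

## 6 Conclusion

We determined the minimax restoration error of hard-label discretization under an information budget. To first order, it is the quantization error of the label density clipped to mass $\min(1,I/\log M)$. Random thresholds built from $\Psi$ and $I$ achieve the same worst-case value as a designer who knows the joint law.

These results concern the restoration error alone, and the least favorable law depends on $M$. A fixed smooth joint law can be much easier. Theorem 5.1 also shows that convergence to the first-order formula is slow. We report no experiments and make no claim about empirical gains at small $M$.

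## A Proofs

We use a standard Gaussian channel fact. If $U$ has variance $v>0$ and $N\sim\mathcal N(0,v/s)$ is independent of $U$, then
$$\mathsf I(U;U+N)\le\tfrac12\log(1+s),\qquad \operatorname{Var}\mathbb E(U\mid U+N)\ge\frac{sv}{1+s}.\tag{1}$$
The first bound follows from the maximum-entropy property of the Gaussian, and the second from comparison with linear prediction.

We also use an entropy bound. A variable that takes a default value with probability $1-a$, and otherwise one of $k$ values, has entropy at most $a\log(ek/a)$. This bound increases in $a\in(0,1]$.

### A.1 Proof of Proposition 3.1

Let $U=q(y)-y$. If $U$ is constant, then $V=\mathbb EU^2$ for every $\mu$. Otherwise take $x=U+N$ as in (1), with $s=e^{2I}-1$ and $N$ independent of $y$. Then $\mathsf I(x;y)=\mathsf I(x;U)\le I$, and
$$V\ge(\mathbb EU)^2+(1-e^{-2I})\operatorname{Var}U\ge(1-e^{-2I})D_M(\Psi).\qquad\square$$

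### A.2 Proof of Lemma 4.1

(i) Write $p_B=\Psi(B)=\mathbb E_x\mu_x(B)$ and ignore null sets. Since $\mu_x(B)\le1$, we have $a_B\le p_B$ and $\sum a_B\le1$.

Let $\varphi(r)=r\log r-r+1\ge0$. Jensen's inequality gives
$$\mathrm{KL}(\mu_x\|\Psi)\ge\sum_Bp_B\,\varphi(\mu_x(B)/p_B).$$
The ratio $\varphi(r)/(r-1)^2=\int_0^1\frac{1-t}{1+t(r-1)}\,dt$ decreases in $r$, and $\mu_x(B)/p_B\le1/p_B$. So the term for $B$ is at least
$$(\mu_x(B)-p_B)^2\,\frac{\log(1/p_B)-1+p_B}{(1-p_B)^2}\ge(\mu_x(B)-p_B)^2\Big(\log\frac1p-1\Big).$$
Averaging over $x$ gives $I\ge(\log\frac1p-1)\sum_B(a_B-p_B^2)$. Finally, $\sum p_B^2\le p$.

(ii) For fixed $x$, the variables $\int_B\zeta\,d\mu_x$ are independent and centered. By Cauchy–Schwarz, each has second moment at most $\mu_x(B)^2\sigma_B^2$. $\square$

### A.3 Proof of Theorem 4.2

Use the blocks of Section 4.3. Their number is $n_0=O(M^{1-7\varepsilon})$. Implied constants may depend on $f,\delta,\varepsilon$.

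The density $f$ is bounded, and Hölder's inequality gives
$$\int_T^\infty f^{1/3}\le(\mathbb Ey^{2+\delta})^{1/3}\Big(\int_T^\infty y^{-1-\delta/2}dy\Big)^{2/3}=O(T^{-\delta/3}).$$
In particular, $\alpha(\sup f)^{-2/3}\le Z\le\int f^{1/3}<\infty$. Hence every fixed negative power of $M$ is $o(\alpha)$, $o(Z)$ and $o(Z^3)$.

Let $g_B^-$ and $g_B^+$ be the infimum and supremum of $g$ on $B$. The sum $\sum_B(g_B^+-g_B^-)$ is at most the total variation of $f$. By Hölder's inequality,
$$\sum_B\lambda(g_B^+-g_B^-)^{1/3}=O(\lambda n_0^{2/3})=O(M^{(10\varepsilon-1)/3}).$$
Together with $\Psi([T,\infty))=O(T^{-2})$, these estimates show that, for any $z_B\in[g_B^-,g_B^+]$,
$$\sum_B\lambda z_B\sim\alpha,\qquad\sum_B\lambda z_B^{1/3}\sim Z.\tag{2}$$
This applies to $z_B=\gamma_B$ and to $z_B=g_B^-$.

**Proof of the upper bound.** By (2), the number of buckets in $[0,T)$ is at most
$$\sum_B\Big(\frac\lambda{\Delta_B}+2\Big)\le\frac{M}{(1+\varepsilon)Z}\Big(\sum_B\lambda\gamma_B^{1/3}+TM^{-2\varepsilon}\Big)+2n_0\sim\frac M{1+\varepsilon}.$$
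With the $n$ tail buckets, the total is at most $M$ for large $M$.

For $y\in B$, let $\zeta(y)$ be the midpoint of the full grid cell containing $y$, minus $y$. Put $\zeta=0$ on $[T,\infty)$. For fixed $y\in B$, the variable $\zeta(y)$ is uniform on $[-\Delta_B/2,\Delta_B/2]$. Write $q(y)-y=\zeta(y)+r(y)$. We bound $\int r^2d\Psi$ for every choice of shifts, using $\Delta_B=O(M^{-1+2\varepsilon})$.

- On a full grid cell $d\subset B$, the function $r$ is the bucket mean minus the midpoint. Thus $|r|\le\Delta_B$ and $\Psi(d)|r|\le\Delta_B^2\operatorname{osc}_df$. These cells contribute $O(\max\Delta_B^3)$ in total.
- There are at most $2n_0$ cells truncated by a block boundary. They contribute $O(n_0\max\Delta_B^3)=O(M^{-2-\varepsilon})$.
- For $y\in[\tau_{j+1},\tau_j)$ we have $y-\tau_{j+1}\le2y/(\delta j)$ and $1/j\le2(y/T)^{\delta/2}/n$. For $y\ge\tau_1$ we have $y-\tau_1\le y(y/T)^{\delta/2}/n$. Bucket means do at least as well as left endpoints in squared error, so the tail contributes $O(n^{-2}T^{-\delta})=O(M^{-2-\varepsilon\delta})$.

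By Jensen's inequality, it follows that
$$\mathbb E_x\Big(\int r\,d\mu_x\Big)^2\le\int r^2d\Psi=o(Z^3/M^2),\tag{3}$$
uniformly in $\mu$ and the shifts.

Apply Lemma 4.1(i) with $p=\lambda\sup f$. By (2), for some $\theta=(1-8\varepsilon)^{-1}+o(1)$,
$$\sum_Ba_B\le\theta\sum_B\lambda\gamma_B .$$
Let $\Delta_0\le\Delta_B$ be the width obtained by putting $c$ in place of $\gamma_B$. If $\Delta_B>\Delta_0$, then $\lambda\gamma_B=\Psi(B)\ge a_B$. Therefore $\sum_B(a_B-\lambda\gamma_B)(\Delta_B^2-\Delta_0^2)\le0$, which gives
$$\sum_Ba_B\Delta_B^2\le\sum_B\lambda\gamma_B\Delta_B^2+(\theta-1)\Delta_0^2\sum_B\lambda\gamma_B\le\theta\sum_B\lambda\gamma_B\Delta_B^2 .$$
By (2), the last sum is at most $(1+o(1))(1+\varepsilon)^2Z^3/M^2$. Lemma 4.1(ii) with $\sigma_B^2=\Delta_B^2/12$, together with (3) and Minkowski's inequality, now gives
$$R_M^+(I)\le\Big(\frac{(1+\varepsilon)^2}{1-8\varepsilon}+o(1)\Big)\frac{Z^3}{12M^2}.$$

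**Proof of the lower bound.** Split each block into $\lceil\lambda M^{1+\varepsilon}\rceil$ equal cells. They have length $\ell\sim M^{-1-\varepsilon}$, and there are $O(M^{1+2\varepsilon})$ of them.

Given $y\in B$, let $x$ be the cell containing $y$ with probability $(1-3\varepsilon)g_B^-/f(y)$. In all other cases let $x=*$. Then $P(x\ne*)\le(1-3\varepsilon)\alpha$, so for large $M$,
$$\mathsf I(x;y)\le H(x)\le(1-3\varepsilon)\,\alpha\,(1+2\varepsilon+o(1))\log M\le I.$$
Given $x\ne*$, the label is uniform on the cell $x$.

Fix any $M$-bucket rule. Discard the at most $M-1$ cells with a threshold in their interior. Group the others into runs lying in one block and one bucket. There are at most $M+n_0$ runs.

On a run of $k$ cells in $B$, the restored value is constant, while the conditional means form a progression of step $\ell$. The run therefore contributes at least
$$(1-3\varepsilon)\,g_B^-\ell^3\,\frac{k^3-k}{12}\ge\frac{1-3\varepsilon}{12}\big[(g_B^-)^{1/3}\ell(k-1)\big]^3$$
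to $V$. By (2), the bracketed quantities sum to at least
$$\sum_B\lambda(g_B^-)^{1/3}-(2M+n_0)\,\ell\,(\sup f)^{1/3}\sim Z.$$
Convexity of the cube gives $V\ge(1-3\varepsilon-o(1))Z^3/(12M^2)$, uniformly in the rule.

Letting $\varepsilon\to0$ in both bounds completes the proof. $\square$

### A.4 Proof of Theorem 4.3

For a square-integrable quantile function $Y$ and a subset $E$ of its domain, put
$$S(E)=\min_w\int_E(Y-w)^2=\frac1{2|E|}\iint_{E\times E}(Y(s)-Y(t))^2\,ds\,dt .$$
This is continuous under changes of $E$ of small measure, and tends to zero with $|E|$. Since $Y$ is monotone, we also have:

$(\ast)$ For an $M$-bucket rule $q$, the function $q\circ Y$ is constant on all but at most $M-1$ members of any family of disjoint open intervals.

**Proof of the lower bound.** Fix $\nu\le\Psi$ with $|\nu|\le\alpha$ and $\sigma:=D_{2M}(\nu)/(2M)>0$. Let $Y$ be its quantile function on $(0,|\nu|)$.

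As long as the remaining interval has $S\ge\sigma$, cut off an initial segment with $S=\sigma$. This produces at least $2M$ segments. Otherwise the means of the segments and of the remainder would give at most $2M$ centers with total error below $2M\sigma=D_{2M}(\nu)$, which is impossible. Let $\nu_1,\dots,\nu_{2M}$ be the images under $Y$ of Lebesgue measure on the first $2M$ segments.

Choose $J\in\{0,\dots,2M\}$ jointly with $y$ so that $P(J=j,\ y\in\cdot)=\nu_j/4$ for $j\ge1$. If $J=0$, set $x=*$. If $J=j\ge1$, set $x=(j,y+N_j)$, where $N_j$ is an independent centered Gaussian of variance $\operatorname{Var}(y\mid J=j)$. By (1), $\alpha\ge1/M$ and $M\ge8$,
$$\mathsf I(x;y)\le H(J)+\frac\alpha8\log2\le\frac\alpha4\log(8\sqrt2\,eM^2)\le\alpha\log M\le I.$$

By $(\ast)$, any $M$-bucket rule is constant on at least $M+1$ of the pieces. By (1), each such piece contributes at least $\frac12P(J=j)\operatorname{Var}(y\mid J=j)=\sigma/8$ to $V$. Thus $V\ge D_{2M}(\nu)/16$. Take the supremum over $\nu$.

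**Proof of the upper bound.** Now let $Y$ be the quantile function of $\Psi$. Fix $\sigma>Q_M(\alpha)/M$ and put $\beta=\alpha/(4M)$. For an interval $J\subset(0,1)$, let $J^\circ$ consist of its points within $\beta$ of an endpoint.

Cut off initial segments as before, now with $S(J^\circ)=\sigma$. Suppose that we obtained $2M$ segments. The union of their sets $J^\circ$ would give a measure $\nu\le\Psi$ of mass at most $\alpha$. By $(\ast)$ it would have $D_M(\nu)\ge(M+1)\sigma>Q_M(\alpha)$, a contradiction. So $(0,1)$ splits into at most $2M$ intervals with $S(J^\circ)\le\sigma$.

If $J=(a,b)$ is longer than $2\beta$, set $u_J=Y(a+\beta)$ and $v_J=Y(b-\beta)$. Otherwise let $u_J=v_J$ be the mean of $Y$ on $J$. In both cases,
$$\beta(v_J-u_J)^2+\int_J\operatorname{dist}(Y,[u_J,v_J])^2\le2\sigma.\tag{4}$$
The second case is immediate. For the first, keep only the pairs from opposite ends of $J^\circ$ in the double integral for $S$. Each such difference is a sum of three nonnegative terms, $(Y(t)-v_J)+(v_J-u_J)+(u_J-Y(s))$, so its square is at least the sum of their squares.

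Let $G$ consist of all $u_J,v_J$ and the quantiles $Y(k/M)$ for $1\le k<M$. Then $|G|\le5M$, and each open gap between consecutive points of $G$ has mass at most $1/M$. Let $q$ take the values $G$, with one threshold in each gap. If the gap lies in some $[u_J,v_J]$, draw its threshold uniformly and independently. Otherwise use its midpoint.

On the randomized gaps, $q(y)-y$ is centered. By (4), its variance is at most $(v_J-u_J)^2/4\le2M\sigma/\alpha$. Elsewhere, $q(y)-y$ is deterministic and has absolute value at most $\operatorname{dist}(y,\bigcup_J[u_J,v_J])$. By (4), this distance has mean square at most $4M\sigma$.

Since $\log M\ge2$, Lemma 4.1(i) gives $\sum a_B\le\min\{1,\ 1/M+2I/\log M\}\le3\alpha$ for the randomized gaps. By Lemma 4.1(ii),
$$\mathbb E_qV\le4M\sigma+\frac{2M\sigma}{\alpha}\cdot3\alpha=10M\sigma.$$
Let $\sigma$ decrease to $Q_M(\alpha)/M$. $\square$

### A.5 Proof of Theorem 5.1

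Rescale so that $y$ is uniform on $[0,M]$. Put $L=\log M$ and $\Lambda=L+\log(12L)-1$. We must show that both risks equal $I/(12(\Lambda+o(1)))$.

Write $h$ for differential entropy. For a variable $W$ with density $k$, distribution function $F$ and independent copy $W'$, put $G(W)=\frac12\mathbb E|W-W'|=\int F(1-F)$. Then
$$h(W)\le2+\log G(W),\tag{5}$$
with equality for the logistic law (Hosking 2007). Indeed, $F(W)$ is uniform, so $h(W)-2=\mathbb E\log\frac{F(1-F)}{k}(W)$, and Jensen's inequality applies.

**Proof of the lower bound.** Fix $\varepsilon>0$. By truncating and rescaling a logistic variable, choose a bounded symmetric $W$ with $G(W)=1$ and $h(W)\ge2-\varepsilon$. Put $s=1/(12L)$ and $\omega=s\|W\|_\infty$. Implied constants may depend on $W$.

Let $z$ be uniform on the circle $\mathbb R/M\mathbb Z$ and independent of $W$, and set $y=z+sW\bmod M$. Independently, let $x=z$ with probability
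$$\rho=\frac I{L-\log s-h(W)}\ge\frac I{\Lambda-1+\varepsilon},$$
and let $x=*$ otherwise. For large $M$ we have $\rho\le1$ and $\mathsf I(x;y)=I$.

Fix an $M$-bucket rule. Put $\zeta(y)=y-q(y)$ on the circle, and $\bar\zeta(z)=\mathbb E\zeta(z+sW)$. Then $V\ge(\rho/M)\int\bar\zeta^2$. We claim that, uniformly in the rule,
$$\int\bar\zeta^2\ge M\Big(\frac1{12}-s-O(s^2)\Big).\tag{6}$$
Since $12s=1/L$, this gives $V\ge I/(12(\Lambda+\varepsilon+o(1)))$, which suffices.

After adding dummy breakpoints, the circle consists of exactly $M$ arcs, on each of which $\zeta$ is linear with slope one. Call an arc *long* if its length is at least $1/4$, and *short* otherwise. On an arc of length $\Delta$ with midpoint value $b$, we have $\int\zeta^2=\Delta^3/12+b^2\Delta$. The squares of its two endpoint values sum to $\Delta^2/2+2b^2$.

At distance more than $\omega$ from all breakpoints, $\bar\zeta=\zeta$. Consider a breakpoint between two long arcs, placed at $0$, with one-sided values $v_-,v_+$ and jump $j=v_+-v_-$. Let $F$ be the distribution function of $sW$. For $|z|\le\omega$,
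$$\zeta(z)=z+v_-+j\mathbf 1(z>0),\qquad\bar\zeta(z)=z+v_-+jF(z).$$
Symmetry and $\int F(1-F)=s$ give
$$\int_{-\omega}^{\omega}(\zeta^2-\bar\zeta^2)=sj^2+js^2\operatorname{Var}W\le2s'(v_-^2+v_+^2)+O(s^2),$$
where $s'=s+s^2\operatorname{Var}W$.

Where a long arc meets a short one, discard a piece of length $\omega$ from that end of the long arc. If the endpoint value is $v$, this loses at most $2\omega v^2+O(s^3)$. Discard the short arcs as well. Charging each loss to the corresponding arc gives
$$\int\bar\zeta^2\ge\sum_{\text{long arcs}}\Big[\frac{\Delta^3}{12}+b^2\Delta-\kappa(\Delta^2+4b^2)\Big]-O(Ms^2).$$
Here $\kappa=s'$ if both neighbors of the arc are long, and $\kappa=\max(s',\omega)$ otherwise. For large $M$, we have $\Delta\ge4\kappa$, so the terms in $b$ can be dropped.

Put $t(\Delta)=\frac1{12}-s'+(\frac14-2s')(\Delta-1)$. Then
$$\frac{\Delta^3}{12}-s'\Delta^2=t(\Delta)+\frac{(\Delta-1)^2(\Delta+2-12s')}{12}.$$
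There are three kinds of arcs:

- A long arc with long neighbors contributes at least $t(\Delta)$.
- Any other long arc contributes at least $t(\Delta)-O(s)$, because $\Delta^2\le2(\Delta-1)^2+2$.
- A short arc contributes $0$, which is at least $t(\Delta)+1/10$ for large $M$.

The surplus of each short arc covers the deficits of its two neighbors. The sum of $t(\Delta)$ over all arcs is $M(\frac1{12}-s')$, which proves (6).

**Proof of the upper bound.** Divide $[0,M]$ into $n=\lfloor M/L^4\rfloor$ blocks of length $\lambda=M/n$. Put $\eta=L^{-3/4}$. Independently in each block $B$, draw $\xi_B$ uniformly from $[-1,1]$ and use a uniformly shifted grid of spacing $1/u_B$, where
$$u_B=(1-L^{-2})(1+\eta\xi_B).$$
Let $q(y)$ be the midpoint of the full grid cell containing $y$, and let $\zeta=q-y$.

There are at most $\sum_B(\lambda u_B+2)$ buckets. For large $M$, this is at most $M$ whenever $n^{-1}\sum\xi_B\le L^{-2}$. By Chebyshev's inequality, that event has probability $1-O(L^8/M)$. Conditioning on it multiplies the expected error by at most $1+O(L^8/M)$, so we may analyze the unconditioned rule.

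*Step 1: covariance.* The function $\zeta$ is centered and independent across blocks. Given $u=u_B$, its covariance at two points of $B$ at distance $z$ is $(1-6t(1-t))/(12u^2)$, where $t$ is the distance from $uz$ to $\mathbb Z$. Write the unconditional covariance as
$$\frac{\mathbb Eu^{-2}}{12}\,(1-d(z)),\qquad\text{where }\ \mathbb Eu^{-2}=1+O(L^{-3/2}).$$
Since $u\to1$ uniformly, $d(z)\ge(6-o(1))\,\mathbb E\,t(1-t)$. Hence, uniformly in $z\ge0$,
$$d(z)\ge(6-o(1))\min\{z,\ \eta/32\}.\tag{7}$$
To check this, consider three ranges:

- If $z\le\eta$, then $t(1-t)=(1+o(1))z$.
- If $\eta<z\le1/2$, then $t\ge\eta/2$, so $t(1-t)\ge\eta/4$.
- If $z>1/2$, then $uz$ is uniform on an interval of length $l\ge\eta/2$. Thus $\mathbb Et\ge\min(l,1)/8$, and $t(1-t)\ge t/2$.

Fix $x$ with $\mathrm{KL}(\mu_x\|\Psi)<\infty$. Let $P_B=\mu_x(B)$. For $P_B>0$, let $\nu_B$ be $\mu_x$ conditioned on $B$, and put $\delta_B=\iint d(|y-y'|)\,d\nu_B\,d\nu_B$. Then
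$$\mathbb E_q\Big(\int\zeta\,d\mu_x\Big)^2=\frac{\mathbb Eu^{-2}}{12}\sum_BP_B^2(1-\delta_B).\tag{8}$$

*Step 2: information within a block.* Let $K_B=\log\lambda-h(\nu_B)\ge0$. We claim that, uniformly in $\nu_B$,
$$\Lambda(1-\delta_B)\le\log n+K_B+o(1).\tag{9}$$

Let $W=12Ly$ with $y\sim\nu_B$. Put $A=\frac38L^{1/4}$ and $\Gamma=\frac12\mathbb E\min\{|W-W'|,A\}$. By (7), $\Lambda\delta_B\ge\theta\Gamma$ for some $\theta\to1$ independent of $\nu_B$. Since $h(W)=h(\nu_B)+\log(12L)$ and $L=\log n+\log\lambda$, it is enough to show
$$h(W)\le\theta\Gamma+1+o(1).\tag{10}$$

We have $h(W)\le H_0:=\log(12L\lambda)=O(\log L)$, so we may assume $\Gamma\le2H_0$. Then some $w$ satisfies $\mathbb E\min\{|W-w|,A\}\le4H_0$. The event $E=\{|W-w|\le A/2\}$ therefore has probability $\pi\ge1-8H_0/A$.

Let $W_E$ be $W$ conditioned on $E$. Then $\Gamma\ge\pi^2G(W_E)$. Since $H_0^2/A\to0$,
$$h(W)\le\pi h(W_E)+(1-\pi)H_0+H(\mathbf 1_E)=\pi h(W_E)+o(1).$$
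By (5) and $\log v\le v-1$,
$$h(W_E)\le1+\theta\pi G(W_E)-\log(\theta\pi).$$
Combining the last three inequalities gives (10), and hence (9).

*Step 3: information between blocks.* Let $K_0=\sum_BP_B\log(nP_B)$ and $\tau=n^{-1/5}$. We claim that, for large $n$,
$$\log n\sum_BP_B^2\le K_0+\tau\log n.\tag{11}$$

Suppose first that $\max P_B\le3/4$. Since $K_0=\sum_B\varphi(nP_B)/n$ and $\varphi\ge0$,
$$K_0\ge\Big(\frac45\log n-1\Big)\sum_{P_B>\tau}P_B\ge\log n\sum_{P_B>\tau}P_B^2 .$$
The remaining squares sum to at most $\tau$.

Suppose instead that $\max P_B=1-v$ with $v<1/4$. Then $1-\sum P_B^2\ge2v(1-v)\ge3v/2$, while $\log n-K_0\le v\log(en/v)$. Therefore
$$\log n\sum_BP_B^2-K_0\le v\log\frac e{v\sqrt n}\le n^{-1/2}.$$
This proves (11).

*Step 4: conclusion.* The chain rule gives $\mathrm{KL}(\mu_x\|\Psi)=K_0+\sum_BP_BK_B$. By (9), (11) and $\log n\sim L$,
$$\Lambda\sum_BP_B^2(1-\delta_B)\le(\log n+o(1))\sum_BP_B^2+\sum_BP_BK_B\le(1+o(1/L))\big(\mathrm{KL}(\mu_x\|\Psi)+\tau\log n\big).$$
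Insert this in (8) and average over $x$. Since $\tau\log n=o(1/L)$ and $I$ is fixed,
$$R_M^+(I)\le(1+o(1/L))\,\frac I{12\Lambda}=\frac I{12(\Lambda+o(1))}.$$
Undoing the rescaling completes the proof. $\square$
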